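# Convex and rate-optimal likelihood estimation of bivariate extreme-value copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate extreme-value copula can be fitted through the likelihood of the ratio $\log U/\log UV$. We show that, once a location parameter is left free, there are coordinates in which all the constraints on the Pickands function reduce to one lower bound and this log-likelihood is concave. With a total variation penalty, the fit becomes a convex program. Its unique solution is an absolutely continuous extreme-value copula in closed form. At any prescribed confidence level, it estimates the Pickands function at the optimal rate $n^{-1/2}$, uniformly over all bivariate extreme-value copulas, whether the margins are known or replaced by ranks. No smoothness is assumed, and the true copula need not have a density. With known margins, its total variation error also tends to zero at every absolutely continuous extreme-value copula. That error has the optimal order $n^{-1/3}$ when the new coordinate is bounded and piecewise monotone.

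*Keywords:* bivariate copula, convex optimization, extreme-value copula, minimax rate, penalized likelihood

*2020 MSC:* Primary 62H05, 62H12; Secondary 62G20

## 1. Introduction

A bivariate extreme-value copula (EVC) is determined by its Pickands function (PF), a convex function $A$ on $[0,1]$ with $\max\{t,1-t\}\le A(t)\le1$, through

$$C(u,v)=\exp\{\log(uv)\,A(\log u/\log uv)\}.$$

If $(U,V)$ follows $C$, the law of $Z=\log U/\log UV$ determines $A$. Fitting an EVC is therefore a univariate problem, but an awkward one for likelihood methods. The constraints are nonlinear in the density of $Z$. Ordinary copulas, independence among them, lie on the boundary of the constraint set. Moreover, a kink in $A$ gives $Z$ an atom, so the family is not dominated.

**Related work.** Capéraà, Fougères and Genest [2] estimate $A$ from the empirical law of $Z$. Genest and Segers [8] prove that the rank-based version of this CFG estimator converges at rate $n^{-1/2}$ for smooth $A$. The estimate is generally not a PF. A convex minorant or a projection on a grid [7] repairs it, but the outcome is piecewise linear. The fitted copula then has a singular part whose mass is its Kendall's tau. Smooth estimates come from constrained splines [3, 11] or polynomials [10]. Padoan and Rizzelli [15] prove Hellinger consistency of Bayesian procedures.

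Our starting point is Fernández Serrano [6], who maximizes a penalized likelihood of $Z$. He obtains valid PFs from unconstrained splines by means of Williamson's transform and an affine map, and evaluates the fits by simulation, both for $A$ and in total variation distance (TVD). His likelihood must be approximated numerically, and his model does not contain independence. Neither global convergence of the optimization nor consistency of the estimator is established.

Several ingredients below are classical. The inequality that characterizes the law of $Z$ goes back to Tiago de Oliveira [18], and the joint law in Proposition 1 to Ghoudi, Khoudraji and Rivest [9]. Concave likelihoods for transformation models appear in [12, 16]. Total variation penalties and their taut-string optimality conditions are studied in [4, 13, 14].

**Goals.** We ask whether likelihood fitting can be carried out exactly, and whether it can be trusted on the whole class of EVCs. Our estimator has the following properties:

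⋄ It is the unique solution of a finite convex program, and it is always an absolutely continuous EVC (Theorem 1 and Algorithm 1).

⋄ It estimates $A$, and even $A'$ in $L^1$, at the optimal rate $n^{-1/2}$, uniformly over all EVCs, from known margins or from ranks (Theorem 2).

⋄ For absolutely continuous EVCs and known margins, the same fit satisfies an oracle inequality in TVD. A weaker inequality holds for ranks under a boundedness condition (Theorem 3).

We know of no earlier likelihood estimator of an EVC with such guarantees. The main tool is an exact inversion of the likelihood equations, formula (A.5), which also controls the effect of the active constraints.

**Outline.** Section 2 presents the parametrization and the estimator. Section 3 states the statistical results, and Section 4 discusses their scope. Section 5 concludes. All proofs are in Appendix A.

## 2. Method

We describe (i) the coordinates, (ii) their properties, (iii) estimation and (iv) simulation. Throughout, $\Lambda(s)=1/(1+e^{-s})$, and $K_0$ denotes absolute constants that may change from line to line.

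### 2.1. Construction

#### 2.1.1. Logit transformation

Let $X=-\log U$, $Y=-\log V$ and $\ell(x,y)=(x+y)A(x/(x+y))$. We work with

$$L=\log(X/Y)=\operatorname{logit}Z,\qquad \rho=\ell(X,Y).$$

For a cumulative distribution function (CDF) $H$ on $\mathbb R$, write $g=H(1-H)$ and $G(x)=\int_{-\infty}^xH$. If $H$ has a finite mean $m$, put

$$A_H(t)=(1-t)\exp G(m+\operatorname{logit}t).\tag{1}$$

Translating $H$ does not change $A_H$.

**Definition 1.** A CDF $H$ is *admissible* if $dH\ge g\,dx$ as measures.

**Proposition 1.** *A CDF $H$ is admissible if and only if $\operatorname{logit}H(x)-x$ is non-decreasing on $\{0<H<1\}$. Admissible CDFs have finite means, and $H\mapsto A_H$ is a bijection from those with mean zero onto all PFs. Under the corresponding EVC, $H$ is the CDF of $L$,*

$$H(x)\le e^x,\qquad 1-H(x)\le e^{-x},\tag{2}$$

*and the law of $(L,\rho)$ is*

$$(dH-g\,dx)\,e^{-\rho}d\rho+g\,dx\;\rho e^{-\rho}d\rho.\tag{3}$$

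In particular, an EVC is absolutely continuous exactly when $H$ is.

#### 2.1.2. Gumbel splines

For $c\in\mathbb R$ and a locally integrable function $\theta\ge1$, set

$$S(x)=c+\int_0^x\theta,\qquad H=\Lambda(S),\qquad h=H'=\theta\,\Lambda'(S).\tag{4}$$

By Proposition 1, these are exactly the absolutely continuous admissible CDFs with $0<H<1$. We leave their mean free, since (1) removes it. The only remaining constraint is $\theta\ge1$.

**Example 1.** A constant $\theta$ gives the Gumbel copula with that parameter, and $\theta\equiv1$ gives independence. The PF $t^2-t+1$, used as a centre in [6], corresponds to $\theta=2-3z(1-z)/\{2+z(1-z)\}$, where $z=\Lambda(x)$.

We call $\theta$ the *local Gumbel parameter*. When it is a step function, we call the copula a *Gumbel spline*. On each step, $\theta^{-1}\log(1+e^S)$ is a primitive of $H$, so (1) has a closed form.

### 2.2. Properties

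#### 2.2.1. Concavity

For observed values $x_1,\dots,x_n$ of $L$, the log-likelihood and its profile version are

$$\mathcal L(c,\theta)=\frac1n\sum_{i=1}^n\{\log\theta(x_i)+\log\Lambda'(S(x_i))\},\qquad \mathcal L^*(p)=\max_c\mathcal L(c,e^p).$$

**Theorem 1.** *For every sample, $\mathcal L$ is concave on $\{(c,\theta):\theta\ge1\}$, and $\mathcal L^*$ is concave on $\{p\ge0: e^p\text{ is locally integrable}\}$.*

Thus any linear basis and any convex penalty, for either $\theta$ or $\log\theta$, lead to a convex program. Likewise, a log-concave prior on $c$ and finitely many coefficients of $\theta$ gives a log-concave posterior.

#### 2.2.2. Convergence

Distances between laws of $L$ control distances between copulas.

**Proposition 2.** *Let $H,\tilde H$ be admissible with mean zero, with PFs $A,\tilde A$ and copulas $C,\tilde C$. Then*

$$\|A-\tilde A\|_\infty\le\|A'-\tilde A'\|_1\le3\|H-\tilde H\|_1.$$

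*If they have densities $h,\tilde h$, then $d_{\rm TV}(C,\tilde C)\le K_0(\|h-\tilde h\|_1+\|H-\tilde H\|_1)$.*

### 2.3. Estimation

Let $w(x)=1/(1+x^2)$.

**Algorithm 1** (Penalized Gumbel spline). Given $n\ge3$ observations and $\lambda>0$:

1. Compute $x_i=\log(\log U_i/\log V_i)$. If the margins are unknown, use ranks divided by $n+1$ in place of $U_i$ and $V_i$. Separate tied values by moving each by at most $1/n$.
2. Let $y_0<\dots<y_N$ consist of the $x_i$ and the integers between the smallest and the largest of them.
3. Identify $(p_1,\dots,p_N)$ with the step function $p$ equal to $p_j$ on $(y_{j-1},y_j)$. Continue it by $p_1$ on $(-\infty,y_0]$ and by $p_N$ on $[y_N,\infty)$. At an interior knot, use the average of the two adjacent values.
4. Over $p\in[0,\infty)^N$, maximize
$$\mathcal L^*(p)-\lambda\sum_{j=1}^{N-1}w(y_j)\,|p_{j+1}-p_j|.\tag{5}$$
5. The maximizer $\hat p$ and the associated $\hat c$ exist and are unique. Define $\hat H$ by (4), with $\hat\theta=e^{\hat p}$. Return $\hat A=A_{\hat H}$ and its copula $\hat C$.

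Let $P_n$ and $F$ be the empirical measure and CDF of the $x_i$. We measure how far they are from admissibility by the *defect*

$$\mathcal D=\sup\sum_{(a,b)}\Big[\int_a^bF(1-F)\,dx-P_n((a,b))-\lambda\{w(a)+w(b)\}\Big].$$

The supremum runs over finite, possibly empty, families of disjoint open subintervals of $[y_0,y_N]$. The following bound is deterministic.

**Proposition 3.** *Put $\varepsilon=\lambda+\mathcal D+(y_N-y_0+1)/n$. If $\varepsilon\le1/40$ and $\int\min\{F,1-F\}^2dx\le0.4$, then*

$$\|\hat H-F\|_\infty+\|\hat H-F\|_1\le K_0\,\varepsilon.$$

For an admissible CDF, the integral in the hypothesis is at most $2\log2-1<0.39$.

### 2.4. Simulation

Formula (3) gives the sampler of [9]. Translate $S$ so that $H$ has mean zero, and let $L$ be the image of a standard logistic variable under $S^{-1}$. Draw $\rho$ from the Gamma(2) law with probability $1/\theta(L)$, and from the standard exponential law otherwise. Set $Y=\rho e^{-G(L)}$ and $X=Ye^L$. For a Gumbel spline, $S$ is piecewise linear, so no root finding is needed.

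## 3. Results

The observations are now independent and identically distributed, with continuous margins and EVC $C$. We write $A$ for its PF, $H_0$ for the CDF of $L$, and $g_0=H_0(1-H_0)$.

### 3.1. Pickands function

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $c_\eta$ with the following property. For every bivariate EVC, every $n\ge3$ and every $\lambda\ge c_\eta n^{-1/2}$, with known margins or with ranks,*

$$\|\hat A-A\|_\infty\le\|\hat A'-A'\|_1\le K_0\lambda$$

*with probability at least $1-\eta$.*

The choice $\lambda=c_\eta n^{-1/2}$ depends only on the confidence level. It gives the rate $n^{-1/2}$ for every copula at once, including independence, comonotonicity and copulas with singular components.

### 3.2. Total variation

Suppose that $C$ is absolutely continuous. Let $h_0=H_0'$, and let $\theta_0=h_0/g_0$ on $\{g_0>0\}$.

**Theorem 3.** *Let $\theta^*:\mathbb R\to[1,B]$ be a step function with $k$ steps, made up of $r$ monotone stretches. For every $\eta\in(0,1)$ there are $c_\eta$ and $K_\eta$, depending only on $\eta$, such that with known margins and $\lambda\ge c_\eta n^{-1/2}$,*

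$$d_{\rm TV}(\hat C,C)\le K_\eta\Big\{\int|\theta^*-\theta_0|\,g_0\,dx+\sqrt{k/n}+B(r+\log n)\lambda\Big\}$$

*with probability at least $1-\eta$. If also $\theta_0\le B$, the same holds for ranks, with $k\lambda$ in place of $\sqrt{k/n}$ and with $c_\eta$ depending on $B$ as well.*

**Corollary 1.** *Take $\lambda=c_\eta n^{-1/2}$. With probability at least $1-\eta$, the error $d_{\rm TV}(\hat C,C)$ is:*

1. *$o(1)$ for every absolutely continuous EVC, with known margins;*
2. *$O(n^{-1/2}\log n)$ for every Gumbel spline, with known margins or ranks;*
3. *$O(n^{-1/3})$ with known margins and $O(n^{-1/4})$ with ranks, uniformly over $\theta_0\le B$ with at most $r$ monotone stretches.*

The rate in Theorem 2 and the first rate in item 3 cannot be improved, even by using the full observations $(U_i,V_i)$.

**Proposition 4.** *There is $\kappa>0$ such that, for all large $n$ and all estimators $\tilde A,\tilde C$ based on known margins,*

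$$\sup_C\mathbb P\{\|\tilde A-A\|_\infty\ge\kappa n^{-1/2}\}\ge\kappa,\qquad \sup_C\mathbb P\{d_{\rm TV}(\tilde C,C)\ge\kappa n^{-1/3}\}\ge\kappa.$$

*Both suprema may be restricted to EVCs with $2\le\theta_0\le3$ and at most two monotone stretches.*

### 3.3. Comparison with CFG

The function $A_F$, obtained by inserting the empirical CDF in (1), is the CFG estimator applied to the centred $x_i$. Away from the boundary of the model, a lighter penalty reproduces it to first order.

**Corollary 2.** *Let the margins be known and let $C$ be absolutely continuous with $\operatorname{ess\,inf}\theta_0>1$. If $\sqrt n\,\lambda\to0$ and $n\lambda/\log^4n\to\infty$, then $\sqrt n\,\|\hat A-A_F\|_\infty\to0$ in probability.*

## 4. Discussion

The rate $n^{-1/2}$ is familiar for moment estimators at a fixed smooth PF. Theorem 2 obtains it for a likelihood estimator on the entire class, where the constraints may be active everywhere and the true law may have no density. Theorem 3 adds a guarantee that piecewise linear estimators cannot have when Kendall's tau is positive. Corollary 2 shows that, in its regime, the benefit of the likelihood of $Z$ is a valid copula with a density. The first-order accuracy for $A$ is that of CFG.

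The results have limits. They are bivariate, and we do not claim semiparametric efficiency. The constants have not been optimized or calibrated numerically. The estimator is not designed to exploit higher smoothness of $\theta_0$. Finally, we do not know whether it attains the TVD rate $n^{-1/3}$ from ranks.

## 5. Conclusions

The local Gumbel parameter turns the PF constraints into $\theta\ge1$ and makes the likelihood of $Z$ log-concave. Penalizing the variation of $\log\theta$ gives a closed-form EVC that is rate-optimal for the PF over all bivariate EVCs. With known margins, it is also rate-optimal in TVD for bounded, piecewise monotone $\theta_0$.

## Appendix A. Proofs

**Proof of Proposition 1.** The almost everywhere derivative of a monotone function is the density of its absolutely continuous part. Both conditions therefore say that $H'\ge g$ almost everywhere. They imply that $\operatorname{logit}H$ does not contract distances. Hence, for $\varphi\ge0$ vanishing at $0$ and $1$,

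$$\int\varphi(H)\,dx\le\int_0^1\frac{\varphi(u)}{u(1-u)}\,du.\tag{A.1}$$

This gives $\int g\le1$, so the mean is finite. It also gives $\int\min\{H,1-H\}^2\le2\log2-1$.

Given a PF, let $G(x)=\log\ell(e^x,1)$ and let $H$ be its right derivative. Since $\ell$ is homogeneous and non-decreasing in each argument, $0\le H\le1$. The right derivative of $\ell(\cdot,1)$ at $e^x$ is $e^{G-x}H$, and

$$d(e^{G-x}H)=e^{G-x}(dH-g\,dx).$$

Convexity of $\ell(\cdot,1)$, which is equivalent to convexity of $A$, thus means $dH\ge g\,dx$. We have $G(x)\to0$ at $-\infty$ and $G(x)-x\to0$ at $+\infty$. So $H$ is a CDF with mean zero, and $A=A_H$. Since $e^{G-x}H\le1$ and $G\ge0$, we get $H\le e^x$. The other half of (2) is symmetric.

Conversely, let $H$ be admissible with mean zero. The same computation shows that $A_H$ is convex with end values $1$. Jensen's inequality gives $G(x)\ge\max\{0,x\}$, which is the lower bound required of a PF.

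For smooth $A$, the density of $(X,Y)$ is $e^{-\ell}(\ell_1\ell_2-\ell_{12})$. Moreover, $X\ell_1=\rho H$, $Y\ell_2=\rho(1-H)$ and $-XY\ell_{12}=\rho(h-g)$. With the probability densities $k_j(t)=\exp(jt-e^t)$, $j=1,2$, the law of $(L,\log Y)$ is therefore

$$(dH-g\,dx)\,k_1(t+G(x))\,dt+g\,dx\;k_2(t+G(x))\,dt.\tag{A.2}$$

A general PF is the uniform limit of its Bernstein polynomials, which are PFs. Along this approximation, $G$ converges uniformly and $H$ weakly, and $g$ converges in $L^1$ by (2). Hence (A.2) passes to the limit. It is equivalent to (3), and its first margin is $dH$. ∎

**Proof of Theorem 1.** The function $S$ is linear in $(c,\theta)$, and both $\log$ and $\log\Lambda'$ are concave. This proves the first claim. It also shows that

$$\Phi(\theta)=\max_c\frac1n\sum_i\log\Lambda'(S(x_i))$$

is concave.

Next, $\Phi$ is non-increasing. Let $\tilde\theta\le\theta$, let $S$ be optimal for $\theta$, and let $x^*$ be its zero. Then $\tilde S(x)=\int_{x^*}^x\tilde\theta$ satisfies $|\tilde S|\le|S|$, and $\Lambda'(s)$ decreases in $|s|$. So $\Phi(\tilde\theta)\ge\Phi(\theta)$. For $\alpha\in[0,1]$, it follows that

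$$\Phi(e^{\alpha p+(1-\alpha)\tilde p})\ge\Phi(\alpha e^p+(1-\alpha)e^{\tilde p})\ge\alpha\Phi(e^p)+(1-\alpha)\Phi(e^{\tilde p}).\tag{A.3}$$

The remaining term of $\mathcal L^*$ is linear in $p$. ∎

**Proof of Proposition 2.** By (1), the total variation of $\log A-\log\tilde A$ equals $\|H-\tilde H\|_1$. This quantity also bounds $\|G-\tilde G\|_\infty$ and $\|A-\tilde A\|_\infty$. Now use

$$A'-\tilde A'=A(\log A-\log\tilde A)'+(A-\tilde A)\tilde A'/\tilde A,\qquad|\tilde A'/\tilde A|\le2.$$

The TVD bound follows from (A.2), because $|g-\tilde g|\le|H-\tilde H|$ and $k_1',k_2'$ are integrable. ∎

**Proof of Algorithm 1.** Since $\log\Lambda'(s)\le-|s|$ and $y_0,y_N$ are data points,

$$\Phi(e^p)\le-\frac1n\sum_j(y_j-y_{j-1})e^{p_j}.$$

So (5) attains its maximum. The optimal $c$ is unique and solves $\sum_i\{1-2H(x_i)\}=0$, whence $x^*\in(y_0,y_N)$. If $p\ne\tilde p$ and $0<\alpha<1$, the comparison behind the first inequality of (A.3) strictly reduces $|S|$ at $y_0$ or at $y_N$. Thus (5) is strictly concave. ∎

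**Proof of Proposition 3.** Write $s=\hat S(x)$ and $u=\Lambda(s)=\hat H(x)$. We regard functions of $x$ also as functions of $s$. Since $\hat\theta\ge1$, we have $dx\le ds$.

*Step 1: likelihood equations.* Let $s_i=\hat S(x_i)$ and $t_i=1-2\Lambda(s_i)$. Optimality in $c$ gives $\sum_it_i=0$. Define

$$\psi(x)=\frac1n\sum_{x_i\le x}t_i,\qquad M(x)=\int_{-\infty}^x\psi\,\hat\theta\,dx=\frac1n\sum_it_i(s-s_i)_+.$$

The $t_i$ decrease with $x_i$, lie in $(-1,1)$ and sum to zero. Hence $0\le\psi\le\min\{F,1-F\}$.

Let $\bar F$ be piecewise linear, equal to $0$ at $y_0$, to $1$ at $y_N$, and to $\{F(y_j)+F(y_j-)\}/2$ at the other knots. Then $|F-\bar F|\le1/n$. The derivative of the log-likelihood in $p_j$ is the increment of $\bar F-M$ over $(y_{j-1},y_j)$. Summing the Karush–Kuhn–Tucker conditions for (5) and interpolating linearly gives

$$M=\bar F+\mu+v.\tag{A.4}$$

All four functions are constant on each side of $[y_0,y_N]$, and:

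- The cumulative multiplier $\mu$ starts at $0$, is non-decreasing, and increases only where $\hat\theta=1$. We write $\mu_\infty$ for its total mass.
- The function $v$ vanishes at $y_0$ and $y_N$. It satisfies $|v|\le\lambda\bar w$, where $\bar w$ interpolates $w$ linearly at the knots. It equals $\lambda w$ at upward jumps of $\hat\theta$, and $-\lambda w$ at downward jumps.

The cells have length at most $1$, so $\bar w\le3w$.

*Step 2: inversion.* For a function $f$ of $s$, put

$$f^\pm(s)=\int_0^\infty f(s\pm z)e^{-z}dz,\qquad Tf=f-(1-u)f^+-uf^-,\qquad Jf=u(1-u)(f^--f^+).$$

We claim that $q=F-M$ satisfies

$$F-\hat H=Tq,\qquad\psi-F(1-F)=Jq+(Tq)^2.\tag{A.5}$$

Indeed, $q$ is the average of the functions $q_i=\mathbf 1_{\{s\ge s_i\}}\{1-t_i(s-s_i)\}$. Using $e^{s_i}=(1-t_i)/(1+t_i)$, we find

$$(q_i^+,q_i^-)=\begin{cases}\big((1+t_i)e^s,\ 0\big),&s<s_i,\\ \big(q_i-t_i,\ q_i+t_i-(1-t_i)e^{-s}\big),&s\ge s_i.\end{cases}$$

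Therefore

$$Tq_i=\mathbf 1_{\{s\ge s_i\}}-(1+t_i)u,\qquad Jq_i=\mathbf 1_{\{s\ge s_i\}}(t_i-1+2u)-(1+t_i)u^2.$$

Averaging gives $Tq=F-u$ and $Jq=\psi-(1-2u)F-u^2$, which is (A.5).

*Step 3: the two parts of $q$.* By (A.4), $q=q_0-\mu$, where

$$|q_0|=|F-\bar F-v|\le n^{-1}\mathbf 1_{[y_0,y_N]}+3\lambda w.$$

Both terms on the right are unimodal. A unimodal $f\ge0$ satisfies

$$\int\sup_{|y-x|\le z}f(y)\,dx\le\int f+2z\sup f.$$

Moving $s$ by $z$ moves $x$ by at most $z$, so $\int|q_0^\pm|\,dx\le K_0\varepsilon$. Since also $\int u(1-u)\,ds=1$,

$$\|Tq_0\|_\infty+\int|Tq_0|\,dx+\int|Jq_0|\,dx\le K_0\varepsilon.\tag{A.6}$$

For a unit step $f=\mathbf 1_{\{s>\sigma\}}$, direct calculation gives $|Tf|\le e^{-|s-\sigma|}$ and $|Jf|\le\frac14e^{-|s-\sigma|}$. Integrate against $\mu(d\sigma)$, using Minkowski's inequality for the square, to obtain

$$\|T\mu\|_\infty\le\mu_\infty,\quad\int|T\mu|\,ds\le2\mu_\infty,\quad\int(T\mu)^2ds\le\mu_\infty^2,\quad\int|J\mu|\,ds\le\frac{\mu_\infty}2.\tag{A.7}$$

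*Step 4: the multiplier.* Apply (A.4) to each maximal subinterval $(a,b)$ of $[y_0,y_N]$ on which $\hat\theta=1$. There $M$ increases by $\int_a^b\psi$, and $\bar F$ by at least $P_n((a,b))$. Also, $v(a)=-\lambda w(a)$ unless $a=y_0$, and $v(b)=\lambda w(b)$ unless $b=y_N$. Summing over these intervals,

$$\mu_\infty\le\mathcal D+2\lambda+\int\{\psi-F(1-F)\}_+\,dx.\tag{A.8}$$

We bound the last integral in two ways. First, $\psi\le\min\{F,1-F\}$ shows that the integrand is at most $\min\{F,1-F\}^2$. Hence $\mu_\infty\le2\varepsilon+0.4\le0.45$. Second, (A.5)–(A.7) now give

$$\int|\psi-F(1-F)|\,dx\le\tfrac12\mu_\infty+\mu_\infty^2+K_0\varepsilon\le0.95\,\mu_\infty+K_0\varepsilon.$$

Substituting in (A.8) yields $\mu_\infty\le K_0\varepsilon$. The proposition follows from (A.5)–(A.7). We have also proved

$$\|q\|_\infty+\|\psi-F(1-F)\|_\infty+\|\psi-F(1-F)\|_1\le K_0\varepsilon.\tag{A.9}$$

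∎

The next proof uses two classical facts [17, Chapters 10 and 11]. For each $\eta$ there is $K$ such that, for all $n$, each of the following has probability at least $1-\eta$:

- **(E1)** For a sample from any CDF $\Gamma$, the empirical CDF satisfies $|\Gamma_n-\Gamma|\le Kn^{-1/2}\{\Gamma(1-\Gamma)\}^{1/4}$ everywhere.
- **(E2)** For a uniform sample with rescaled ranks $\hat U_i$, all ratios $\hat U_i/U_i$ and $(1-\hat U_i)/(1-U_i)$ lie in $[1/K,K]$.

**Lemma A.1.** *Let each observation be marked or unmarked, the resulting pairs being independent and identically distributed. Suppose that the sub-probability law $Q$ of $(L,\rho)$ on the marked observations satisfies*

$$Q\le Bg_0(x)(1+\rho)e^{-\rho}\,dx\,d\rho.$$

*Let $nF^Q(x)$ count the marked observations with $x_i\le x$, and let $\zeta$ be $F^Q(\infty)$ minus the total mass of $Q$. There is $K=K(\eta,B)$ such that, with known margins or ranks, and with probability at least $1-\eta$,*

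$$\max_i|x_i|\le K\log n,\qquad\|F-H_0\|_1+|\zeta|\le Kn^{-1/2},$$

$$|F^Q(a)-Q(L\le a)-\zeta\mathbf 1_{\{a>0\}}|\le Kn^{-1/2}w(a)\quad\text{for all }a\in[y_0,y_N].\tag{A.10}$$

**Proof.** We intersect finitely many events of probability close to one and let $K$ increase as needed. The bound on $\max|x_i|$ is deterministic for ranks, and follows from (2) for known margins. The bound on $\zeta$ is Chebyshev's inequality.

The derivative of $\log(-\log u)$ is at most $1/\{u(1-u)\}$ in absolute value. By (E2), $U_i(1-U_i)\ge1/(Kn)$. Together with (E1), this gives $|\hat U_i-U_i|\le Kn^{-1/2}\{U_i(1-U_i)\}^{1/4}$. The mean value theorem and (E2) now yield

$$|x_i-L_i|\le Kn^{-1/2}\big[\{U_i(1-U_i)\}^{-3/4}+\{V_i(1-V_i)\}^{-3/4}\big].\tag{A.11}$$

This bound also absorbs the separation of ties and covers known margins. The bracket has a finite mean that does not depend on $C$. By (A.1), the empirical CDF of the $L_i$ is at expected $L^1$ distance at most $n^{-1/2}\int\sqrt{g_0}\le\pi n^{-1/2}$ from $H_0$. Markov's inequality gives the bound on $\|F-H_0\|_1$.

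Both $X$ and $Y$ lie between $\rho e^{-|L|}/2$ and $\rho$. So (A.11) implies $|x_i-L_i|\le\delta(L_i,\rho_i)$, where

$$\delta(x,\rho)=\beta(\rho)e^{3|x|/4},\qquad\beta(\rho)=Kn^{-1/2}\{e^\rho(1+1/\rho)\}^{3/4}.$$

For fixed $\rho$, we have

$$\int e^{-|x|}\mathbf 1_{\{|x-a|\le\delta\}}\,dx\le K_0\big(\beta e^{-|a|/4}+\beta^{5/4}\big).$$

The first term covers $|x-a|\le1$. On the complement, the indicator is at most $\delta^{5/4}$, which gives the second term. Both $\beta$ and $\beta^{5/4}$ are integrable against $(1+\rho)e^{-\rho}$. Since $g_0\le e^{-|x|}$,

$$Q(|L-a|\le\delta)\le Kn^{-1/2}\big(e^{-|a|/4}+n^{-1/8}\big).\tag{A.12}$$

Let $Q_n$ put mass $1/n$ on each marked observation. Then $F^Q(a)$ lies between $Q_n(L+\delta\le a)$ and $Q_n(L-\delta\le a)$.

For $a\le0$, apply (E1) to the variables equal to $L\pm\delta$ when marked and to $+\infty$ otherwise. By (2) and (A.12), their CDFs at $a$ are at most $e^{-|a|}+Kn^{-1/2}$. Hence $|Q_n(L\pm\delta\le a)-Q(L\le a)|$ obeys the bound in (A.12).

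For $a>0$, argue in the same way with upper tails, placing the unmarked observations at $-\infty$. Passing to complements produces the term $\zeta$. Finally, $e^{-|a|/4}+n^{-1/8}\le Kw(a)$ on the range of the data. ∎

**Proof of Theorem 2.** We may assume $\lambda\le1/120$, since $\|\hat A'-A'\|_1\le2$ always. On an enlarged probability space, mark the observations that come from the second component of (3). Then $Q=g_0\,dx\,\rho e^{-\rho}d\rho$, so Lemma A.1 applies with $B=1$ for every EVC. On its event, for $y_0\le a<b\le y_N$,

$$P_n((a,b))\ge F^Q(b-)-F^Q(a)\ge\int_a^bg_0-Kn^{-1/2}\{w(a)+w(b)\}-|\zeta|\mathbf 1_{\{a\le0<b\}}.$$

At most one member of a disjoint family has $a\le0<b$. So, when $\lambda\ge Kn^{-1/2}$,

$$\mathcal D\le\|F-H_0\|_1+|\zeta|\le Kn^{-1/2}.$$

For $c_\eta$ large enough, $\varepsilon\le3\lambda$ and $\|F-H_0\|_1\le\lambda$. It follows that

$$\int\min\{F,1-F\}^2dx\le2\log2-1+\lambda<0.4.$$

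Proposition 3 gives $\|\hat H-H_0\|_1\le K_0\lambda$. The mean $\hat m$ of $\hat H$ satisfies $|\hat m|\le\|\hat H-H_0\|_1$, so centring at most doubles this distance. Proposition 2 concludes. ∎

**Proof of Theorem 3.** Again assume $\lambda\le1/120$ and work on the event of the previous proof. After increasing $c_\eta$, we may also assume

$$|F-H_0|\le\lambda w\quad\text{on }[y_0,y_N].\tag{A.13}$$

For known margins this follows from (E1) and (2). For ranks and $\theta_0\le B$, it is Lemma A.1 with every observation marked. In particular, $R=\bar F-H_0$ satisfies $|R|\le\lambda w$ at the interior knots.

Let $D_k$ be the largest discrepancy between $P_n$ and $dH_0$ over unions of at most $k+1$ open subintervals of $[y_0,y_N]$. For known margins, the Vapnik–Chervonenkis bound [5, Chapters 3 and 4] gives $\mathbb ED_k\le K_0\sqrt{k/n}$. For ranks, (A.13) gives $D_k\le2(k+1)\lambda$.

*Step 1: comparison with $\theta^*$.* Let $(a,b)$ be a maximal subinterval of $[y_0,y_N]$ on which $\hat\theta>\theta^*$, disregarding the values at jump points. The multiplier is constant there, so (A.4) gives

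$$\int_a^b(\hat\theta-\theta^*)\psi=\int_a^b(h_0-\theta^*\psi)+[R+v]_a^b.\tag{A.14}$$

Call $a$ *regular* if $\hat\theta$ jumps up at $a$, and $b$ *regular* if $\hat\theta$ jumps down at $b$. If both are regular, then $v(a)=\lambda w(a)$ and $v(b)=-\lambda w(b)$, so $[R+v]_a^b\le0$.

An irregular endpoint is $y_0$, $y_N$ or a jump of $\theta^*$. Such a jump is downward at a left endpoint and upward at a right endpoint. Hence at most $k+1$ intervals have an irregular endpoint, and their increments of $R$ total at most $D_k+2(k+1)/n$.

If exactly one endpoint is regular, then $v(b)-v(a)\le\lambda|\bar w(b)-\bar w(a)|$. These terms sum to at most $2\lambda$. If neither is regular, the interval either reaches an end of $[y_0,y_N]$ or contains a locally minimal step of $\theta^*$. There are at most $r+2$ such intervals, and $v$ increases by at most $2\lambda$ on each.

The intervals on which $\hat\theta<\theta^*$ are treated symmetrically. There the multiplier enters with a negative sign and can be dropped. Altogether,

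$$\|\hat\theta\psi-h_0\|_1\le2\|\theta^*\psi-h_0\|_1+K_0(D_k+k/n+r\lambda).$$

Write $\varepsilon^*=\int|\theta^*-\theta_0|g_0$. By (A.9), $\|\psi-g_0\|_1\le K_0\lambda$. Hence $\|\theta^*\psi-h_0\|_1\le\varepsilon^*+K_0B\lambda$.

*Step 2: from $\hat\theta\psi$ to $\hat h$.* We have

$$\|\hat h-\hat\theta\psi\|_1=\int|u(1-u)-\psi|\,ds.$$

The integrand is at most $K_0\lambda$, by (A.9) and Proposition 3. Over the two tails $|s|>\log(1/\lambda)$, the integral is at most the sum of the increments of $u$ and $M$. This sum is at most $K_0\lambda$, because $|M-u|\le|q|+|F-u|$. So $\|\hat h-\hat\theta\psi\|_1\le K_0\lambda\log n$.

*Step 3: centring.* The function $\theta^*g_0$ has total variation at most $K_0Br$. Therefore

$$\|h_0(\cdot+\hat m)-h_0\|_1\le2\varepsilon^*+K_0Br\lambda.$$

Combine the three steps, bound $D_k$ by Markov's inequality when the margins are known, and apply Proposition 2. ∎

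**Proof of Corollary 1.** For item 1, approximate $\theta_0$ in $L^1(g_0\,dx)$ by a fixed step function $\theta^*\ge1$, and let $n\to\infty$. For item 2, take $\theta^*=\theta_0$.

For item 3, round $\theta_0$ down to the grid $1,1+\gamma,1+2\gamma,\dots$. This creates no new monot stretches, and gives $\varepsilon^*\le\gamma$ and $k\le r(1+B/\gamma)$. Choose $\gamma=n^{-1/3}$ for known margins and $\gamma=n^{-1/4}$ for ranks. ∎

**Proof of Proposition 4.** Take $c=0$ and even functions $\theta$ with values in $[2,3]$, so that $H$ has mean zero. The density in (A.2) is $\Lambda'(S)(\rho+\theta-1)\rho e^{-\rho}$, with $\rho=e^{t+G}$. Along a segment between two such functions, the score is

$$(1-2H)\dot S+\frac{\dot\theta+\rho\dot G}{\rho+\theta-1}+(1-\rho)\dot G.$$

The squared Hellinger distance between the endpoints is thus at most $K_0$ times the supremum of $\int(\dot S^2+\dot\theta^2+\dot G^2)\,dH$ along the segment.

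For the constants $2$ and $2+n^{-1/2}$, this is $O(1/n)$, while $A(1/2)=2^{1/\theta-1}$ changes by order $n^{-1/2}$. The two-point method [19, Chapter 2] gives the first claim.

For the second, set $\theta=2$ on $|x|\ge1$ and divide $[0,1]$ into $k$ equal cells. On cell $j$, start from the constant $3-(j-\frac12)/k$. Given $\omega\in\{0,1\}^k$, add $\omega_j/(2k)$ on the first half of the cell and subtract it on the second half. Every resulting $\theta_\omega$ is non-increasing in $|x|$.

Changing $\omega_j$ changes $\theta$ by $1/(2k)$ and $S$ by $O(k^{-2})$, only on that cell and its mirror image. It changes $G$ by $O(k^{-3})$. Neighbouring copulas are therefore at squared Hellinger distance $O(k^{-3})$. By (4), for large $k$ each differing coordinate contributes at least a constant times $k^{-2}$ to the TVD.

Take $k=\lceil n^{1/3}\rceil$. By Assouad's lemma [19, Chapter 2], every estimator of $\omega$ has, at some $\omega$, an expected Hamming error of at least a constant times $k$. This error never exceeds $k$, so it has order $k$ with probability bounded away from zero. Apply this to the index of the copula nearest to $\tilde C$. ∎

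**Proof of Corollary 2.** Choose $\gamma>0$ with $(1+\gamma)^2\le(1-\gamma)\operatorname{ess\,inf}\theta_0$. The relative deviation inequality [1, Section 5.1] shows that, with probability tending to one,

$$\Big|P_n(I)-\int_Ih_0\Big|\le\gamma\int_Ih_0+K\frac{\log n}n\quad\text{for all intervals }I.$$

In particular, $F(1-F)\le(1+\gamma)^2g_0+Kn^{-1}\log n$. By (2), we may also assume $\max|x_i|\le2\log n$. For every interval $I\subset[y_0,y_N]$, it follows that

$$\int_IF(1-F)-P_n(I)\le Kn^{-1}\log^2n.$$

This is eventually smaller than $\lambda w$ on $[y_0,y_N]$, so $\mathcal D=0$. Since $\|F-H_0\|_1\to0$ in probability, Proposition 3 applies and gives $\|\hat H-F\|_1=O(\lambda)$. By (1),

$$\|\log\hat A-\log A_F\|_\infty\le2\|\hat H-F\|_1=o(n^{-1/2}).$$

∎
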